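# A Square-Root Law for Random Kitchen Sinks: √m random features attain every achievable rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The result of this paper can be told as a parable:

> *A novice had ten thousand examples and a warehouse of features, and he meant to try every feature. The master reached into the warehouse without looking and drew out a hundred.*
>
> *"But you have missed the rare ones," said the novice.*
>
> *"And which of those," asked the master, "could you have learned from ten thousand examples?"*

Fix any bounded feature function, any distribution of its parameters, and any distribution of inputs. Suppose that some learner, however expensive, learns the associated class of Rahimi and Recht from $m$ examples with excess risk $O(m^{-\beta})$. We prove that a convex fit on $K$ random features then has excess risk $O(m^{-\beta}+K^{-2\beta})$. Thus $\sqrt m$ features, drawn without looking at the data, attain every polynomial rate that can be attained at all. The result covers the quadratic, logistic and exponential losses and needs no spectral assumption. In the worst case, no method with black-box access to the features can examine fewer of them, even adaptively. We also find the exact exponent for the $L^q$ classes that lie between this class and the ball of the reproducing kernel Hilbert space.

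## 1 Introduction

Rahimi and Recht [1] proposed to draw the nonlinearities of a shallow network at random and to fit only the output weights. With $m$ examples and $K$ nonlinearities, they bounded the excess risk by $O(m^{-1/2}+K^{-1/2})$. Many feature families can be learned much faster than $m^{-1/2}$, so this bound leaves open whether randomization keeps up with the best alternative. Later work obtained faster rates under spectral assumptions, generally with more than $\sqrt m$ features or with a sampling distribution adapted to the data [2, 3, 4, 5].

We show that on the class studied in [1], randomization always keeps up, and that $\sqrt m$ features always suffice. The main technical contribution is an inequality for zonotopes (Lemma 4). It implies that the class can be easy to learn only if its features lie close to a low-dimensional subspace. Lemmas 1 and 2 show that the algorithm of [1] exploits such a subspace without knowing it.

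Let $\phi:\mathcal X\times\Omega\to[-1,1]$ be measurable, and let $\mu$ and $p$ be probability distributions on $\mathcal X$ and $\Omega$. Write $\phi_w=\phi(\cdot\,;w)$. Norms, inner products and distances of functions on $\mathcal X$ are those of $L^2(\mu)$. The class of [1] is

$$\mathcal F_p\equiv\Big\{\int\alpha(w)\,\phi_w\,dp(w)\ \Big|\ |\alpha(w)|\le C\Big\}.$$

The examples $(x_i,y_i)$ are iid. The input has law $\mu$, and given $x$ the label has law $Q_{f^*(x)}$, where $f^*\in\mathcal F_p$ is unknown. The risk under a loss $c(t,y)$ is $\mathbf R[f]\equiv\mathbb E\,c(f(x),y)$. Primes denote derivatives in $t$. For some $L\ge1$, we assume that

$$1/L\le c''(t,y)\le L\qquad\text{for }|t|\le 2C,\tag{1}$$

and that for $|s|,|t|\le C$,

$$\mathbb E_{y\sim Q_t}c'(t,y)=0,\qquad \mathbb E_{y\sim Q_t}c'(t,y)^2\le L,\qquad \mathrm{KL}(Q_s\|Q_t)\le L(s-t)^2.\tag{2}$$

These conditions hold for the quadratic loss with Gaussian noise, or with labels $\pm1$ of mean $t$ when $C<1$. They also hold for logistic regression, and for Adaboost's loss $e^{-ty}$ with $Q_t(y)\propto e^{ty}$. By Taylor's theorem, every $f$ bounded by $2C$ satisfies

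$$\tfrac1{2L}\|f-f^*\|^2\le\mathbf R[f]-\mathbf R[f^*]\le\tfrac L2\|f-f^*\|^2.\tag{3}$$

The procedure we analyze is that of [1], with its weight bound doubled.

---

**Algorithm 1** Random Kitchen Sinks with weight bound $2C$.

---

**Input:** Examples $(x_i,y_i)_{i\le m}$, the feature function $\phi$, the distribution $p$, and the numbers $K$ and $C$.

Sample $w_1,\dots,w_K$ independently from $p$.

**Output:** A minimizer $\hat f$ of $\frac1m\sum_i c(f(x_i),y_i)$ over

$$\hat{\mathcal F}_w\equiv\Big\{\frac1K\sum_{k=1}^K a_k\phi_{w_k}\ \Big|\ |a_k|\le 2C\Big\}.$$

---

Our benchmark is the minimax error of the particular problem at hand,

$$M(m)\equiv\inf_{\tilde f}\ \sup_{f^*\in\mathcal F_p}\mathbb E\|\tilde f-f^*\|^2 .$$

The infimum is over all learners $\tilde f$ that use $m$ examples. They may know $\phi$, $p$ and $\mu$, and they may use any architecture and any amount of computation. Boosting, kernel machines and optimally tuned networks are all included. Define also

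$$M^+(m)\equiv\frac1m+\sum_{j\ge0}2^jM(4^jm).$$

Throughout, $\lesssim$ hides a factor that depends only on $L$ and $C$, unless we say otherwise.

**Theorem 1** (Main result). *Assume (1) and (2). For all $\phi,p,\mu$, all $m,K\ge1$ and all $f^*\in\mathcal F_p$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathbf R[\hat f]-\mathbf R[f^*]\lesssim\min\big\{m^{-1/2},M^+(m)\big\}+\min\big\{K^{-1},M^+(K^2)\big\}.\tag{4}$$

*In particular, if $0<\beta\le1$ and $M(m)\le Am^{-\beta}$ for all $m$, then*

$$\mathbb E\,\mathbf R[\hat f]-\mathbf R[f^*]=O\big(m^{-\beta}+K^{-2\beta}\big),\tag{5}$$

*with a constant that depends only on $A$, $\beta$, $L$ and $C$.*

So the single choice $K=\lceil\sqrt m\rceil$ attains every achievable exponent, and the algorithm need not know that exponent. By (4), the same is true of rates $m^{-\beta}\log^b m$ with $\beta>1/2$ and $b\geq 0$, with no further logarithm.

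For orthogonal features the theorem has a simple explanation. A feature that is missed by $K$ draws typically has probability $O(1/K)$. Its coefficient is then $O(C/K)$, and about $K^2$ examples are needed to notice it. The theorem says that this balance survives arbitrary dependence among the features.

The second theorem shows that the square root cannot be improved, and that it is special to the class of [1]. For $2\le q\le\infty$, let $\mathcal F_{p,q}$ be the class obtained by requiring $\|\alpha\|_{L^q(p)}\le C$, and let $M_q$ be its minimax error. Then $\mathcal F_{p,\infty}=\mathcal F_p$, while $\mathcal F_{p,2}$ is a ball of the reproducing kernel Hilbert space (RKHS).

Say that a learner *examines $K$ features* if it works as follows. It chooses $w_1,\dots,w_K$ one at a time, possibly at random, using the labels and the values of the earlier features on the training inputs. It has no other access to the inputs or to $\mu$. It outputs an arbitrary function of the $K$ feature values.

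**Theorem 2** (The exact number of features). *Assume (2), and assume (1) for $|t|\le25C$. Let $2\le q\le\infty$ and $1/2\le\beta\le1$, and put*

$$\kappa\equiv\frac12+\frac{\beta-1/2}{q-1}.$$

*(a) Suppose that $q<\infty$, that $M_q(m)\le Am^{-\beta}$ for all $m$, and that $f^*\in\mathcal F_{p,q}$. Run Algorithm 1 with $K\ge m^\kappa$ and with the constraint $\frac1K\sum_k|a_k|^q\le(25C)^q$ in place of $|a_k|\le 2C$. With probability at least $0.9$, its excess risk is $O(m^{-\beta})$, with a constant that depends only on $A,\beta,L,C$.*

*(b) There is a pair $\phi,p$ with the following property. For every learner that examines $K$ features, using any number of examples, there are $\mu$ and $f^*\in\mathcal F_{p,q}$ such that $M_q(m)\lesssim m^{-\beta}$ for all $m$, but the learner's squared error is $\gtrsim K^{-\beta/\kappa}$ with probability at least $1/2$.*

The exponent $\kappa$ equals $1/2$ on $\mathcal F_p$ and rises to $\beta$ on the RKHS ball. Section 2 proves Theorem 1, Section 4 applies it, and Appendix B proves Theorem 2.

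## 2 Proof of the Main Theorem

Rescaling $t$ changes only $L$, so we take $C=1$. The linear dependence of the features is measured by

$$\Theta(t)\equiv\inf_V\Big[\dim V+t\,\mathbb E_{w\sim p}\operatorname{dist}(\phi_w,V)\Big],$$

where $V$ ranges over the finite-dimensional subspaces of $L^2(\mu)$. The proof has three parts:

1. The squared approximation error is $\lesssim\Theta(K)/K^2$ (Lemma 1).
2. The estimation error is $\lesssim\Theta(\sqrt m)/m$ (Lemma 2). The two bounds coincide at $K=\sqrt m$.
3. A good learner forces $\Theta$ to be small: $\Theta(\sqrt m)\lesssim mM^+(m)$ (Lemmas 3 and 4).

We use two standard facts [6] about an $\ell$-Lipschitz function $F$ of a standard Gaussian vector. The concentration inequality gives $\mathbb E\,e^{F-\mathbb EF}\le e^{\ell^2/2}$ and $\Pr[|F-\mathbb EF|\ge s]\le2e^{-s^2/2\ell^2}$. The Poincaré inequality gives $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

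**Lemma 1** (Bound on the approximation error). *For every finite-dimensional subspace $V$,*

$$\mathbb E\sup_{f\in\mathcal F_p}\operatorname{dist}(f,\hat{\mathcal F}_w)^2\lesssim\frac{\dim V}{K^2}+\frac{\mathbb E\operatorname{dist}(\phi_w,V)^2}{K}.$$

The proof reduces the claim to Lemma 5 of the Appendix, which replaces Gaussian coefficients by bounded ones.

*Proof.* For $\|h\|\le1$, write $h_k=\langle h,\phi_{w_k}\rangle$. The separation theorem gives, for every $f\in\mathcal F_p$,

$$K\operatorname{dist}(f,\hat{\mathcal F}_w)=\sup_h\Big[K\langle h,f\rangle-2\sum_k|h_k|\Big]\le U\equiv\sup_h\Big[K\,\mathbb E_w|\langle h,\phi_w\rangle|-2\sum_k|h_k|\Big].$$

All suprema in this proof are nonnegative, because $h=0$ is allowed.

Define $h_k'$ in the same way from an independent sample $w_1',\dots,w_K'$. By Jensen's inequality, $\mathbb EU^2$ is at most the second moment of $\sup_h\sum_k(|h_k'|-2|h_k|)$. Now

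$$|h_k'|-2|h_k|=\tfrac32\big(|h_k'|-|h_k|\big)-\tfrac12\big(|h_k'|+|h_k|\big).$$

Exchanging $w_k$ and $w_k'$ flips the sign of the first term only. We may therefore multiply that term by an independent random sign $\sigma_k$. Separating the two samples by convexity yields

$$\mathbb EU^2\le\mathbb E\Big(\sup_h\sum_k\big(3\sigma_k|h_k|-|h_k|\big)\Big)^2.$$

For any functions $u,v$ of $h$, we have $\sup(u+|v|)=\max_\pm\sup(u\pm v)$ and $\sup(u-|v|)\le\min_\pm\sup(u\pm v)$. So replacing $\sigma_k|h_k|$ by $\sigma_kh_k$, one index at a time, does not decrease the expectation. By Jensen's inequality, neither does replacing $\sigma_k$ by $\sqrt{\pi/2}\,g_k$, with $g$ standard Gaussian. With $b=3\sqrt{\pi/2}$, we obtain

$$\mathbb EU^2\le\mathbb E\Big(\sup_h\sum_k\big(bg_kh_k-|h_k|\big)\Big)^2\le b^2\,\mathbb E\min_{\|u\|_\infty\le1/b}\Big\|\sum_k(g_k-u_k)\phi_{w_k}\Big\|^2.$$

Apply Lemma 5 conditionally on $w_1,\dots,w_K$, and average. $\square$

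**Lemma 2** (Bound on the estimation error). *For every finite-dimensional subspace $V$,*

$$\mathbb E\Big[\mathbf R[\hat f]-\min_{f\in\hat{\mathcal F}_w}\mathbf R[f]\Big]\lesssim\frac{\dim V}m+\frac{\mathbb E\operatorname{dist}(\phi_w,V)}{\sqrt m}.$$

*Proof.* Condition on $w_1,\dots,w_K$. Let $f^\circ$ minimize $\mathbf R$ over the convex set $\mathcal G=\hat{\mathcal F}_w$, and put $\ell_f=c(f(x),y)-c(f^\circ(x),y)$. Write $P$ and $P_m$ for true and empirical means. By (1), $P\ell_f\ge\|f-f^\circ\|^2/2L$ on $\mathcal G$. Since $P_m\ell_{\hat f}\le0$,

$$P\ell_{\hat f}\le\sup_{f\in\mathcal G}\Big[2(P-P_m)\ell_f-\tfrac1{2L}\|f-f^\circ\|^2\Big].$$

In expectation, symmetrization replaces $2(P-P_m)\ell_f$ by $\frac4m\sum_i\sigma_i\ell_f(x_i,y_i)$.

On $[-2,2]$, the function $c(\cdot,y_i)$ has Lipschitz constant at most $\Lambda_i=|c'(f^*(x_i),y_i)|+3L$. Define

$$\zeta(h)\equiv\frac4m\sum_i\sigma_i\Lambda_ih(x_i).$$

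By (2), $\mathbb E\,\zeta(h)^2\lesssim\|h\|^2/m$. The contraction inequality, which allows an additive term that does not depend on the signs [7], gives

$$\mathbb E\,P\ell_{\hat f}\le\mathbb E\sup_{h\in\mathcal G-f^\circ}\Big[\zeta(h)-\tfrac1{2L}\|h\|^2\Big].$$

Let $h^\perp$ denote the component of $h$ orthogonal to $V$, and let $(e_j)$ be an orthonormal basis of $V$. Completing the square shows that $\zeta(h-h^\perp)-\|h\|^2/2L\le\frac L2\sum_j\zeta(e_j)^2$. Hence

$$\mathbb E\,P\ell_{\hat f}\lesssim\frac{\dim V}m+\mathbb E\sup_{h\in\mathcal G-f^\circ}\zeta(h^\perp).\tag{6}$$

The last supremum is at most $\frac4K\sum_k|\zeta(\phi_{w_k}^\perp)|$, and $\mathbb E|\zeta(\phi_{w_k}^\perp)|\lesssim\operatorname{dist}(\phi_{w_k},V)/\sqrt m$. Averaging over the $w_k$ finishes the proof. $\square$

For the third part, let $B$ be a compact, convex, symmetric subset of a finite-dimensional Euclidean space, and let $g$ be a standard Gaussian vector in that space. The local Gaussian width of $B$ is

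$$\omega(B,r)\equiv\mathbb E\sup_{f\in B,\ \|f\|\le r}\langle g,f\rangle .$$

**Lemma 3** (A learnable set has small local width). *Let $B\subseteq\mathcal F_p$ be such a set, and suppose that $\rho^2\equiv M^+(m)$ is finite. Then $\omega(B,\rho)\le150\sqrt{Lm}\,\rho^2$.*

*Proof.* Put $\epsilon_0=\rho$, and $\epsilon_j^2=8M(4^jm)+4^{-j}/m$ for $j\ge1$. Then

$$4^jm\epsilon_j^2\ge1\quad\text{for all }j\ge0,\qquad\text{and}\qquad\sum_{j\ge0}2^j\epsilon_j^2\le9\rho^2.$$

Build a tree with root $0$. The children of a node $f$ at depth $j$ are a maximal family of points of $B$ that lie within distance $\epsilon_j$ of $f$ and are more than $\epsilon_{j+1}$ apart.

Suppose that $f$ has $N\ge2$ children. From $4^{j+1}m$ examples, some learner has mean squared error at most $\epsilon_{j+1}^2/8$ on all of $\mathcal F_p$. By Markov's inequality, rounding its output to the nearest child identifies the true child with probability at least $1/2$. By (2), the law of these examples under any child has divergence at most $4^{j+1}mL\epsilon_j^2$ from their law under $f$. Fano's inequality therefore gives

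$$\log N\le2\big(4^{j+1}mL\epsilon_j^2+\log2\big)\le10L\,4^jm\epsilon_j^2.$$

Every point of $B$ with norm at most $\rho$ is the limit of a path in the tree, and an edge leaving depth $j$ has length at most $\epsilon_j$. The expected maximum of $n$ centered Gaussians of variance at most $\epsilon^2$ is at most $\epsilon\sqrt{2\log n}$. Applying this to the edges at each depth,

$$\omega(B,\rho)\le\sum_j\epsilon_j\Big(20Lm\sum_{i\le j}4^i\epsilon_i^2\Big)^{1/2}\le\sqrt{20Lm}\sum_{i\le j}2^i\epsilon_i\epsilon_j .$$

With $u_j=2^{j/2}\epsilon_j$, the last sum is $\sum_{i\le j}2^{-(j-i)/2}u_iu_j$. This is at most $(1-2^{-1/2})^{-1}\sum_ju_j^2\le31\rho^2$. $\square$

For a general convex set, small width does not imply good approximation by a subspace. The next lemma shows that it does for a *zonotope*, which is a finite sum of segments.

**Lemma 4** (A zonotope of small local width is nearly low-dimensional). *Let $Z=\sum_i[-v_i,v_i]$, and suppose that $\omega(Z,r)\le r^2/2$ for some $r>0$. Then some subspace $V$ satisfies*

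$$\dim V+\sum_i\operatorname{dist}(v_i,V)\le3+33r^2.$$

*Proof.* For a compact set $B\subset\mathbb R^d$, consider the Wills functional

$$W(B)\equiv(2\pi)^{-d/2}\int e^{-\operatorname{dist}(z,B)^2/2}\,dz=\mathbb E\exp\sup_{f\in B}\Big(\langle g,f\rangle-\tfrac12\|f\|^2\Big).$$

It is monotone, invariant under translations, and subadditive under unions. We estimate $W(2Z)/W(Z)$ in two ways.

*Step 1: the ratio produces a subspace.* Put $b=\sqrt{2/\pi}$. For convex $B$ and $v\ne0$, let $\Pi$ be the projection onto the hyperplane $v^\perp$. Then

$$W(B+[-v,v])=W(B)+b\|v\|\,W(\Pi B),$$

where the last functional is computed in the hyperplane. To see this, restrict $\operatorname{dist}(\cdot,B)$ to the line through $z$ parallel to $v$. It is a convex function with minimum $\operatorname{dist}(\Pi z,\Pi B)$. Adding the segment to $B$ inserts a flat piece of length $2\|v\|$ at that minimum. Integrating over all such lines gives the identity.

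By induction on the number of segments,

$$W(Z)=\sum_Sb^{|S|}\operatorname{vol}(S).$$

Here $S$ ranges over sets of indices, $\operatorname{vol}(S)$ is the $|S|$-dimensional volume of the parallelepiped with edges $(v_i)_{i\in S}$, and $\operatorname{vol}(\emptyset)=1$.

Draw $S$ with probability $b^{|S|}\operatorname{vol}(S)/W(Z)$, and let $V_S$ be the span of its vectors. For $i\notin S$ we have $\operatorname{vol}(S\cup\{i\})=\operatorname{vol}(S)\operatorname{dist}(v_i,V_S)$. Counting each set once for each of its elements gives

$$\mathbb E|S|=b\,\mathbb E\sum_i\operatorname{dist}(v_i,V_S).$$

Also $\mathbb E\,2^{|S|}=W(2Z)/W(Z)$. By Jensen's inequality,

$$\mathbb E\Big[\dim V_S+\sum_i\operatorname{dist}(v_i,V_S)\Big]\le\big(1+\sqrt{\pi/2}\big)\log_2\frac{W(2Z)}{W(Z)}.\tag{7}$$

*Step 2: the local width bounds the ratio.* Let $Z_r=\{f\in Z:\|f\|\le r\}$ and $Y=\sup_{f\in Z_r}\langle g,f\rangle$. Then $Y$ is nonnegative and $r$-Lipschitz, and $\mathbb EY\le r^2/2$. Take a maximal family $f_1,\dots,f_N\in Z$ of points more than $2r$ apart.

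Since $Z-Z=2Z$, the sets $f_i+2Z_r$ cover $Z$. By Gaussian concentration,

$$W(2Z)\le N\,W(4Z_r)\le N\,\mathbb E\,e^{4Y}\le Ne^{10r^2}.$$

For a lower bound on $W(Z)$, let $h=f_j-f_i$ with $j\ne i$. Then $rh/\|h\|\in Z_r$. The event $Y\le r^2$ has probability at least $1/2$, and on it $\langle g,h\rangle\le r\|h\|<\|h\|^2/2$. So with probability at least $1/2$, the point $f_i+g$ is strictly closer to $f_i$ than to every other $f_j$. Splitting the integral that defines $W(Z)$ over the Voronoi cells of the $f_i$ gives $W(Z)\ge N/2$.

The factor $N$ cancels, leaving $W(2Z)/W(Z)\le2e^{10r^2}$. Substitute this into (7). $\square$

*Proof of Theorem 1.* We first show that

$$\Theta(\sqrt m)\lesssim mM^+(m).\tag{8}$$

We may assume that $\rho^2=M^+(m)$ is finite. Fix $\epsilon>0$. Choose a finite measurable partition $(\Omega_i)$ of $\Omega$ such that the cell averages $\bar\phi_w$ of $\phi_w$ satisfy $\mathbb E\|\phi_w-\bar\phi_w\|^2\le\epsilon^2$. Put $v_i=\int_{\Omega_i}\phi_w\,dp(w)$. The zonotope $B=\sum_i[-v_i,v_i]$ is contained in $\mathcal F_p$.

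Let $t=300\sqrt{Lm}$. Lemma 3 gives $\omega(tB,t\rho)=t\,\omega(B,\rho)\le(t\rho)^2/2$. Lemma 4 then provides a subspace $V$ with

$$\dim V+t\,\mathbb E\operatorname{dist}(\bar\phi_w,V)\le3+33t^2\rho^2\lesssim mM^+(m).$$

Replacing $\bar\phi_w$ by $\phi_w$ costs at most $t\epsilon$. Since $t\ge\sqrt m$ and $\epsilon$ is arbitrary, (8) follows.

Next, $\operatorname{dist}(\phi_w,V)\le1$, so the square in Lemma 1 may be dropped. Lemmas 1 and 2, together with (3), give

$$\mathbb E\,\mathbf R[\hat f]-\mathbf R[f^*]\lesssim\frac{\Theta(\sqrt m)}m+\frac{\Theta(K)}{K^2}.\tag{9}$$

The choice $V=\{0\}$ shows that $\Theta(t)\le t$. Combining this with (8) at the sample sizes $m$ and $K^2$ proves (4).

For $\beta\le1/2$, the bound $m^{-1/2}+K^{-1}$ already implies (5). For $\beta>1/2$, summing a geometric series gives $M^+(m)\le1/m+Am^{-\beta}/(1-2^{1-2\beta})$, and (5) follows again. $\square$

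## 3 Related Work

The closest result is that of Rudi and Rosasco [2], for ridge regression on random features. Under a capacity condition with exponent $\gamma\in[0,1]$ and a source condition with exponent $r\in[1/2,1]$, they obtain the rate $m^{-2r/(2r+\gamma)}$ from about

$$m^{(1+\gamma(2r-1))/(2r+\gamma)}\log m$$

features drawn from $p$. This exponent exceeds $1/2$ except at the two corners $(r,\gamma)=(1/2,1)$ and $(1,0)$. Their rate is optimal over a family of problems that satisfy those conditions. Theorem 1 instead compares with the minimax error of each individual triple $(\phi,p,\mu)$, on the class $\mathcal F_p$. At $q=2$, Theorem 2(a) recovers their exponent for $r=1/2$, and Theorem 2(b) shows that adaptive selection cannot improve it. Wang [8] extends their analysis to misspecified targets.

Sampling by leverage scores can reduce the number of features in the final predictor [2, 3, 4, 5]. These scores depend on $\mu$. When they are estimated from a pool of candidates, Theorem 2(b) applies to the size of the pool. Sharp risk formulas are known under concentration assumptions on the features [9], and fast approximation rates are known for particular activations, such as powers of the ReLU [10]. Chen, Long and Wu [11] study the classes $\mathcal F_{p,q}$ through a duality between approximation and estimation. The first step of Lemma 1 is a duality of that kind.

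Several tools are borrowed. Symmetrization with an offset follows [12], and the repeated clipping in Lemma 5 is modeled on Lyubarskii and Vershynin [13]. Lemma 3 combines Dudley's chaining with the classical use of Fano's inequality on local packings (see [14]). Relations between entropy and linear approximation have a long history in Banach space theory [15].

The Gaussian form of the Wills functional appears in Vitale [16], and its expansion for zonotopes is classical. Mourtada [17] characterizes $\log W$ through local widths and covering numbers. Lemma 4 uses a ratio of two Wills functionals, in which the covering number cancels; this is what avoids logarithmic losses. The random set in its proof is a form of volume sampling [18].

## 4 Examples

In this section, constants may depend on the parameters of the example.

**Decision stumps.** These are the features used in the experiments of [1]. Take stumps on $\mathbb R^d$ with arbitrary $p$ and $\mu$. Let $V$ be spanned by the constants and by the strict and non-strict threshold indicators at $l$ equally spaced quantiles of each coordinate. Then $\dim V=O(dl)$ and $\operatorname{dist}(\phi_w,V)=O(l^{-1/2})$. For $m\ge d^2$, take $l=\lceil(m/d^2)^{1/3}\rceil$. By (9), $\sqrt m$ random stumps have excess risk $\lesssim d^{1/3}m^{-2/3}$.

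**Fourier features.** Let $\phi(x;w,b)=\cos(w^\top x+b)$ with Gaussian $w$, and let $\mu$ have bounded support in $\mathbb R^d$. Let $V$ consist of the polynomials of degree less than $k$. Taylor's theorem bounds the mean distance to $V$ by $R^k/\sqrt{k!}$ for a constant $R$. Hence $\Theta(t)=O(\log^dt)$, and $\sqrt m$ features give the nearly parametric rate $(\log m)^d/m$.

**Polynomial spectra.** Suppose that the operator $\mathbb E\,\phi_w\otimes\phi_w$ has eigenvalues $O(j^{-1/\gamma})$, with $0<\gamma<1$. Taking leading eigenspaces for $V$ in Lemmas 1 and 2 bounds the excess risk by

$$O\big(m^{-1/(1+\gamma)}+K^{-(2-\gamma)}\big).$$

For $\gamma=1/2$, the rate $m^{-2/3}$ is reached on $\mathcal F_p$ with $m^{4/9}$ features. The RKHS bound of [2] asks for $m^{2/3}\log m$.

**Cosine series.** Let $\mu$ be uniform on $[0,1]$, let $\phi(x;j)=\cos2\pi jx$ for $j\ge1$, and let $p_j\propto j^{-a}$ with $a>1$. Then $\Theta(t)=O(t^{1/a})$, so (9) gives $O(m^{-\beta}+K^{-2\beta})$ with $\beta=1-1/(2a)$. For the target $C\sum_jp_j\phi_j$, the missed frequencies contribute mean squared error $\frac{C^2}2\sum_jp_j^2(1-p_j)^K$, which has order $K^{-2\beta}$. So the second term of (5) is attained by an ordinary feature family.

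## 5 Discussion and Conclusions

Rahimi and Recht suggested that linear dependence among the features should improve their bound, and they left the matter for future work. Inequalities (8) and (9) give

$$M(m)\lesssim\Theta(\sqrt m)/m\lesssim M^+(m).$$

Linear dependence, as measured by $\Theta$, is therefore both sufficient and necessary for any polynomial rate faster than $m^{-1/2}$.

The comparison in Theorem 1 is between rates. One cannot replace $M^+$ by $M$ at a single sample size. Take the quadratic loss, $C=1$, and $\phi(x;w)=(1+x_w)/2$, with $x$ uniform on $\{\pm1\}^N$ and $w$ uniform on the coordinates. The class lies within $N^{-1/2}$ of the constants, so $M(N)=O(1/N)$. Yet for $K\le N/8$, every network with $K$ features, even a tuned one, has squared distance at least of order $1/K$ from $\mathbb E\phi_w$.

Some enlargement of the weight bound is also necessary. Let $\phi_w$ be the constant $0$ or the constant $1$ with equal probability. Then $M(m)\lesssim1/m$, but the constraint $|a_k|\le C$ leaves mean squared error of order $1/K$ on the target $C/2$.

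For the quadratic loss with labels in $[-1,1]$, the target need not belong to $\mathcal F_p$. Lemma 1 is uniform over the class, and the proof of Lemma 2 needs only the bound on $\Lambda_i$. So for an arbitrary regression function $f_0$, the error $\mathbb E\|\hat f-f_0\|^2$ is at most $2\operatorname{dist}(f_0,\mathcal F_p)^2$ plus a constant times the right side of (4).

Two limits remain. The hinge loss violates (1) and is not covered. Also, optimality here means optimality over $\mathcal F_p$. A target built from a few very unlikely features may require an enormous $C$, and on such targets optimization can do far better [19].

## A Replacing Gaussian Coefficients by Bounded Ones

**Lemma 5.** *Let $v_1,\dots,v_K$ lie in the unit ball of a Hilbert space, let $g$ be standard Gaussian in $\mathbb R^K$, and let $0<\theta\le1$. For every finite-dimensional subspace $V$,*

$$\mathbb E\min_{\|u\|_\infty\le\theta}\Big\|\sum_k(g_k-u_k)v_k\Big\|^2\le\frac{81}{\theta^2}\Big(\dim V+\sum_k\operatorname{dist}(v_k,V)^2\Big).$$

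*Proof.* Let $Tz=\sum_kz_kv_k$, and let $s_1\ge s_2\ge\dots$ be the eigenvalues of the Gram matrix $T^*T$. By the Eckart–Young theorem, $\sum_{i>\dim V}s_i\le\sum_k\operatorname{dist}(v_k,V)^2$. It therefore suffices to prove the bound with $\tau\equiv\sum_i\min(s_i,1)$ in place of the bracket.

For $j\ge1$, put $\theta_j=2^{-j}\theta$ and $t_j=4\cdot16^j/\theta^2$. Let $\Pi_j$ project onto the eigenvectors of $T^*T$ with eigenvalue above $t_j$. Since $t_j\Pi_j\preceq T^*T$ and the diagonal of $T^*T$ is at most $1$, every row of $\Pi_j$ has norm at most $t_j^{-1/2}$.

Starting from $z_0=g$, define

$$u_j=\text{the coordinatewise clipping of }\Pi_jz_{j-1}\text{ to }[-\theta_j,\theta_j],\qquad z_j=\Pi_jz_{j-1}-u_j .$$

These vectors vanish once $t_j\ge K$. The sum $u=\sum_ju_j$ satisfies $\|u\|_\infty\le\theta$, and telescoping gives

$$g-u=\sum_{j\ge0}(I-\Pi_{j+1})z_j.\tag{10}$$

Each $z_j$ is an odd, $1$-Lipschitz function of $g$, because it is a composition of projections and soft thresholds. So each coordinate of $\Pi_jz_{j-1}$ has mean zero and is $t_j^{-1/2}$-Lipschitz. By Gaussian concentration, it is clipped with probability at most

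$$\pi_j\equiv2e^{-\theta_j^2t_j/2}=2e^{-2\cdot4^j}.$$

Fix $a\in\mathbb R^K$. Almost everywhere, the gradient of $\langle a,z_j\rangle$ is $J^\top Da$. Here $J$ is the Jacobian of $\Pi_jz_{j-1}$, which has operator norm at most $1$, and $D$ is the diagonal indicator of the clipped coordinates. The Poincaré inequality gives $\mathbb E\langle a,z_j\rangle^2\le\pi_j|a|^2$. With $\pi_0=1$, this also holds for $j=0$. Consequently,

$$\mathbb E\|T(I-\Pi_{j+1})z_j\|^2\le\pi_j\sum_{i:\,s_i\le t_{j+1}}s_i\le\pi_jt_{j+1}\tau .$$

Minkowski's inequality, applied to (10), now gives

$$\big(\mathbb E\|T(g-u)\|^2\big)^{1/2}\le\frac{8\sqrt\tau}\theta\Big(1+\sqrt2\sum_{j\ge1}4^je^{-4^j}\Big)\le\frac{9\sqrt\tau}\theta.\qquad\square$$

## B The Exact Number of Features

We again take $C=1$, and we write $q'=q/(q-1)\le2$.

*Proof of Theorem 2(a).* In this proof, constants may also depend on $A$ and $\beta$. Put $n=m^{1-\beta}$.

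*A subspace.* We claim that for some $V$, the function $D(w)=\operatorname{dist}(\phi_w,V)$ satisfies

$$\dim V+\sqrt m\,\|D\|_{L^{q'}(p)}\lesssim n.\tag{11}$$

For $\beta=1/2$, take $V=\{0\}$. For $\beta>1/2$, pass to the cell averages $\bar\phi_w$ as in the proof of Theorem 1. Let $\theta\ge0$ be constant on cells, with $\|\theta\|_{L^q(p)}\le1$. The zonotope generated by the vectors $\int_{\Omega_i}\theta(w)\phi_w\,dp(w)$ lies in $\mathcal F_{p,q}$. Lemma 3 holds verbatim for that class, with $M_q$ in place of $M$. Together with Lemma 4, it gives

$$\min_{0\preceq H\preceq I}\Big[\operatorname{tr}H+\sqrt m\,\mathbb E\,\theta(w)\|(I-H)\bar\phi_w\|\Big]\lesssim n,$$

where $H$ acts on the span of the $\bar\phi_w$; an orthogonal projection already achieves this bound.

The bracket is convex in $H$ and affine in $\theta$, and both range over compact convex sets. By the minimax theorem, one $H$ works for all $\theta$. Let $V$ be spanned by its eigenvectors with eigenvalue above $1/2$. Then $\dim V\le2\operatorname{tr}H$ and $\operatorname{dist}(\bar\phi_w,V)\le2\|(I-H)\bar\phi_w\|$. Taking the supremum over $\theta$, with a fine enough partition, proves (11).

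*Estimation.* Inequality (6) holds for the new feasible set $\mathcal G$, which is convex and bounded by $25$. By Hölder's inequality, the supremum in (6) is at most $50\big(\frac1K\sum_k|\zeta(\phi_{w_k}^\perp)|^{q'}\big)^{1/q'}$. Since $q'\le2$, its mean is $\lesssim\|D\|_{L^{q'}(p)}/\sqrt m$. So the expected estimation error is $\lesssim n/m=m^{-\beta}$.

*Approximation.* Write $f^*=\int\alpha(w)\phi_w\,dp(w)$ with $\|\alpha\|_{L^q(p)}\le1$, and put $T=K/\sqrt m\ge1$. The assumption $K\ge m^\kappa$ is equivalent to $T^q\ge K/n$. Let $J\ge0$ be the least integer with $2^J\ge T$. Define the level sets

$$E_0=\{|\alpha|\le1\},\qquad E_j=\{2^{j-1}<|\alpha|\le2^j\}\quad(1\le j\le J).$$

They satisfy $p(E_j)^{1/q}\le2^{1-j}$.

Apply Lemma 1 to the features $\phi_w\mathbf 1_{E_j}(w)$. It approximates the part of $f^*$ that comes from $E_j$, using weights of size at most $2^{j+1}$ on the samples in $E_j$. By Hölder's inequality, $D\le1$ and (11), the mean squared error is

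$$\lesssim4^j\Big(\frac n{K^2}+\frac{2^{-j}n}{K\sqrt m}\Big)=\frac nm\Big(\frac{4^j}{T^2}+\frac{2^j}T\Big).$$

The square roots of these bounds sum to $O(\sqrt{n/m})$. On the remaining set $\{|\alpha|>2^J\}$, use the Monte Carlo weights $a_k=\alpha(w_k)$. Their mean squared error is at most $T^{2-q}/K\le n/m$.

All the weights satisfy $|a_k|^q\le2^q+4^q|\alpha(w_k)|^q$, and the right side has mean at most $5^q$. They are therefore feasible with probability at least $1-5^{-q}\ge0.96$. Markov's inequality for the estimation and approximation errors, together with (3), completes the proof. $\square$

*Proof of Theorem 2(b).* Let $p$ be uniform on $\Omega=[0,1)$. Let $\mathcal X$ be the countable set of functions $x:\Omega\to\{-1,0,1\}$ that are constant on the cells of some partition into equal half-open intervals. Put $\phi(x;w)=x(w)$.

Given $K$, define

$$N=4K,\qquad m_0=N^{1/\kappa},\qquad n=\lceil m_0^{1-\beta}\rceil,\qquad s=N^{1-1/q}n^{1/q}.$$

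Then $n\le N$, because $1-\beta\le\kappa$. Also $m_0\le s^2\le2m_0$, because $\kappa(1-1/q)+(1-\beta)/q=1/2$.

Divide $\Omega$ into $N$ equal cells, and let $\pi$ be a permutation of them. Under $\mu_\pi$, the input takes independent uniform signs $z_1,\dots,z_n$ on the cells $\pi(1),\dots,\pi(n)$, and it vanishes elsewhere. Call these $n$ cells active. The weight function equal to $(N/n)^{1/q}$ on the active cells, and to zero elsewhere, shows that

$$f^*=\frac1s\sum_{j=1}^nz_j\in\mathcal F_{p,q}.$$

Under $\mu_\pi$, the class lies in the span of $z_1,\dots,z_n$, and by Hölder's inequality its members have squared norm at most $n/s^2$. So the zero predictor has error at most $n/s^2$. By (3) and (6), with $V$ equal to that span, empirical risk minimization over the class has error $\lesssim n/m$. Hence, for every $m$,

$$M_q(m)\lesssim n\min(s^{-2},m^{-1})\le n\,s^{-2(1-\beta)}m^{-\beta}\lesssim m^{-\beta}.$$

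Now draw $\pi$ uniformly at random. The signs and labels of the training set are independent of $\pi$. Condition on them and on the learner's own randomness. A query to a new cell reveals at most the value of $\pi^{-1}$ at that cell, and this value is uniform among those not yet revealed. So the expected number of active cells examined is at most $Kn/N=n/4$.

With probability at least $1/2$, at least $n/2$ active cells are never examined. On a fresh input, their signs are independent of all the examined features. Every function of those features then has squared error at least

$$\frac n{2s^2}\ge\frac{m_0^{-\beta}}4\gtrsim K^{-\beta/\kappa}.$$

The probability bound holds on average over $\pi$, so it holds for some $\pi$. $\square$

## References

[1] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *NIPS*, 2008.

[2] A. Rudi and L. Rosasco. Generalization properties of learning with random features. In *NIPS*, 2017.

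[3] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

[4] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017.

[5] Z. Li, J.-F. Ton, D. Oglic, and D. Sejdinovic. Towards a unified analysis of random Fourier features. *JMLR*, 22, 2021.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

[8] C. Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.

[9] L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. In *NeurIPS*, 2024.

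[10] X. Liu, T. Mao, and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

[11] H. Chen, J. Long, and L. Wu. A duality framework for analyzing random feature and two-layer neural networks. *Annals of Statistics*; arXiv:2305.05642.

[12] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[13] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56, 2010.

[14] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

[15] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[16] R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24, 1996.

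[17] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[18] A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. In *STOC*, 2007.

[19] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. In *NeurIPS*, 2019.
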